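# Polynomial-Time Learning of Exponential Family Mixtures Without Labels or Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unsupervised learning of a mixture of $k$ densities on $\mathbb R^d$, each proportional to the exponential of a polynomial of degree at most $m$. For $m=2$ these are Gaussian mixtures, which are learnable in polynomial time for every fixed $k$. For higher degrees we know of no such result, even for two log-concave components of degree four.

We give an algorithm for all fixed $k$ and $m$. It recovers the components and their weights in time polynomial in the dimension, the inverse accuracy, and a bound on the coefficients and moments. It assumes no separation, no lower bound on the weights, and no log-concavity, and it never computes a partition function. It also applies to samples truncated to a region that carries a known smooth window. The algorithm's two stages resemble a recent method for fairness auditing, which learns each component from a selected subsample and then estimates the weights from proxy labels. We show that signed selection rules and unbiased proxy labels can be constructed without any supervision.

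## 1 Introduction

Gaussian mixtures with a fixed number of components can be learned in polynomial time, however much the components overlap [KMV10, MV10, BS10]. These algorithms rely on two special facts. Projections of a Gaussian are Gaussian, and its moments are explicit polynomials in its parameters.

The natural next class consists of exponential families with polynomial sufficient statistics, that is, densities proportional to $e^{q(x)}$ for a polynomial $q$. Both facts fail here. Marginals leave the family, and moments are in general transcendental functions of the coefficients. Even the likelihood can be intractable to evaluate [PRS+23]. A single such density can nevertheless be learned by score matching [Hyv05, PRS+23]. This paper asks whether a mixture of them can be learned.

As an example, consider a lender whose applicants form a mixture of those who repay and those who default. Das, Sharma, Nanavati, Shiragur and Deshpande [DSN+25] model this population as a mixture of exponential families with polynomial statistics, and learn it in two steps.

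1. Approved applicants with a given outcome form a truncated sample from *one* component, which determines that component.
2. The fitted components assign proxy labels to unlabeled applicants, which determine the weights.

The first step uses true labels, and the second uses separation between the components. Our algorithm has two analogous steps and neither requirement.

### 1.1 Our Contributions

- We learn mixtures of $k$ polynomial exponential densities of degree $m$ in time $(dR/\varepsilon)^{C(k,m)}$, where $R$ bounds the coefficients and finitely many moments (Theorem 1).
- We construct a signed selection rule that cancels every component but one (Theorem 2). It depends polynomially on the dimension and on the inverse distance between components.
- We deduce proper density estimation in total variation, including from truncated samples (Corollary 3).

### 1.2 Important Remarks on Our Contributions

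- A rule that accepts or rejects points cannot isolate one of two heavily overlapping components. A *signed* weighting can do so exactly, as far as polynomial statistics of bounded degree are concerned. We obtain such weightings as adjoints of differential operators.
- The selection rules depend on the unknown components. The main algorithmic observation is that they satisfy *linear* equations whose coefficients can be estimated from data. All solutions of these equations map into one subspace of dimension at most $k$, which can be searched exhaustively.
- The exponent $C(k,m)$ is large, and we do not optimize it. It must grow with $k$: already for Gaussians, parameter estimation needs exponentially many samples in $k$ [MV10], and statistical query algorithms need complexity $d^{\Omega(k)}$ [DKS17]. For $m=2$, our dependence on $R$ is weaker than the affine-invariant guarantee of [MV10]. Our contribution concerns $m>2$.

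### 1.3 Related work

**Learning Mixtures.** Belkin and Sinha [BS10] treat families whose moments are polynomials in the parameters. That condition fails here, and their dimension reduction does not apply. Algorithms for general log-concave components need separated means [AM05, KSV08]. Algorithms for product components [FOS08] use independence of the coordinates. The robust algorithms of [LM21, BDJ+22] are specific to Gaussians. Liu and Moitra [LM21] eliminate Gaussian components one at a time by applying differential operators to a generating function. We borrow that elimination and apply it to the density.

**Integration by Parts.** Score matching [Hyv05] avoids the partition function by integrating by parts, and weight functions remove boundary terms [Hyv07]. Linear relations between moments and annihilating differential operators are used for exact reconstruction in [Bat09, LP15, BJL19]. Algebraically, Theorem 2 is a quantitative form of the density theorem for the simple modules $\mathbb R[x]e^q$ of the Weyl algebra; see [Cou95] for background. What we add are polynomial bounds in high dimension and an algorithm that separates the summands of a mixture.

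**Truncated Samples and Proxy Labels.** A single Gaussian [DGTZ18] or log-concave exponential family [LWZ23] can be learned from truncated data. Recent work handles unknown truncation sets by moment methods, with one truncated Gaussian as the basic problem [LSSW26, GA26]. Nagarajan and Panageas [NP20] analyze EM for a truncated mixture of two symmetric Gaussians. Mahalanabis [Mah11] learns separated spherical Gaussians with a maximum-a-posteriori oracle, and [DSN+25] uses an approximate oracle of this kind to estimate weights.

**General Notations.** $\mathcal P_D$ is the space of real polynomials on $\mathbb R^d$ of degree at most $D$. The norm $\|f\|$ is the sum of the absolute values of the coefficients. A *potential* is a polynomial $q\in\mathcal P_m$ with $q(0)=0$, where $m\ge2$. When $e^q$ is integrable, $p_q$ is the probability density proportional to it. We take $R\ge2$ and write $\Lambda=dR$. The letter $C$ denotes constants that depend only on $k$, $m$ and any degree bounds in the statement at hand.

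## 2 Problem Formulation

The learner receives independent samples from a distribution $P$ with density $p$. It knows a smooth *window* $\chi:\mathbb R^d\to[0,1]$ and can evaluate its derivatives. On the closed support of $\chi$,

$$p(x)=\sum_{i=1}^k c_i\,e^{q_i(x)},\qquad c_i\ge0,$$

for unknown potentials $q_i$. Elsewhere $p$ is arbitrary. The *weights* and the *mixing measure* are

$$w_i=c_i\int\chi e^{q_i},\qquad \mu=\sum_i w_i\delta_{q_i}.$$

The main case is $\chi\equiv1$, where $P=\sum_iw_ip_{q_i}$ is an ordinary mixture. If the data are truncated to a set $S$, we use a window supported in $S$.

Nearly equal components cannot be told apart, and very light ones cannot be seen. We therefore measure error by the bounded Lipschitz distance.

**Definition 1.** For finite measures on potentials,

$$\operatorname{dist}(\mu,\mu')=\sup\Big\{\Big|\int F\,d(\mu-\mu')\Big| : |F|\le1,\ |F(q)-F(q')|\le\|q-q'\|\Big\}.$$

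The question of this paper is the following.

> *For fixed $k$ and $m$, can $\mu$ be estimated to distance $\varepsilon$ in time polynomial in $d$ and $1/\varepsilon$?*

**Operators.** Let $\mathcal W_t$ be the span of the *monomial operators* $x^\gamma\partial^\beta$ with $|\gamma|+|\beta|\le t$. For $L\in\mathcal W_t$, let $\|L\|$ be the sum of the absolute values of its coefficients. The adjoint is defined by $(x^\gamma\partial^\beta)^*f=(-1)^{|\beta|}\partial^\beta(x^\gamma f)$.

The conjugate $L^q=e^{-q}Le^q$ is obtained by replacing each $\partial_l$ with $\partial_l+\partial_lq$. It lies in $\mathcal W_{mt}$ and maps polynomials to polynomials. Also $(LL')^q=L^qL'^q$ and $(L^q)^{q'}=L^{q+q'}$.

The algorithm uses the data only through estimates of

$$Y(L)=\mathbb E_P[(L^*\chi)(X)].$$

For $\chi\equiv1$, these are ordinary moments. Integration by parts (Lemma 8) gives

$$Y(L)=\sum_{i=1}^k y_i(L^{q_i}1),\qquad\text{where } y_i(f)=c_i\int\chi f e^{q_i}.\tag{1}$$

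The functionals $y_i$ are unknown and may be hard to compute. We use only that they are bounded and that $y_i(1)=w_i$.

## 3 Our Results

Let $N=N(k,m)$ be the integer defined in Section 4.

**Assumption 1 (Boundedness).** $\|q_i\|\le R$ for every $i$, and $\mathbb E_P[(X^\gamma\,\partial^\beta\chi(X))^2]\le R^2$ whenever $|\gamma|+|\beta|\le2mN$.

For $\chi\equiv1$, the second condition bounds finitely many moments of the mixture. Appendix C checks it for log-concave components, for a standard non-log-concave family, and for truncated data.

**Theorem 1.** *For every $k$ and $m$ there is a constant $C$ with the following property. Under Assumption 1 and for $\varepsilon,\delta\in(0,1/2)$, Algorithm 2 uses $(dR/\varepsilon)^C\log(1/\delta)$ samples and time. With probability at least $1-\delta$, it outputs $\widehat\mu=\sum_{j=1}^k\widehat w_j\delta_{\widehat q_j}$ satisfying*

$$\operatorname{dist}(\mu,\widehat\mu)\le\varepsilon.$$

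*Suppose also that all weights and all pairwise distances $\|q_i-q_j\|$ are at least $3\varepsilon$. Then running it with accuracy $\varepsilon^2$ gives $\|\widehat q_i-q_i\|\le\varepsilon$ and $|\widehat w_i-w_i|\le\varepsilon$ for every $i$, after relabeling.*

Time counts arithmetic operations and evaluations of derivatives of $\chi$. The proof is in Appendix B.3. Both stages of the algorithm rest on the next result, proved in Appendix A.

**Theorem 2 (Isolation).** *For every $D\ge0$ there are $t(D)$ and $C$, depending only on $k,m,D$, such that the following holds. Let $v_1,\dots,v_r$, with $r\le2k$, be potentials of norm at most $2R$ and pairwise distance at least $s\in(0,1]$. Let $\lambda$ be a linear functional on $\mathcal P_D$ with $|\lambda(b)|\le\|b\|$. For each $a$, there is $E\in\mathcal W_{t(D)}$ with $\|E\|\le(\Lambda/s)^C$ such that*

$$E^{v_{a'}}b=\mathbf 1\{a'=a\}\,\lambda(b)\qquad\text{for all } b\in\mathcal P_D \text{ and all } a'.$$

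The right side is a constant polynomial. Apply the theorem to the true potentials with $D=0$ and $\lambda(1)=1$. By (1), the function $E^*\chi$ has mean exactly $w_a$, so it is an unbiased proxy label for component $a$.

For example, take $\chi\equiv1$, $q_1=-x^4+x$ and $q_2=-x^4$ on the line. Then $E=\partial+4x^3$ works for $a=1$. The proxy label $4X^3$ has mean $1$ under $p_{q_1}$ and mean $0$ under $p_{q_2}$, although these densities overlap heavily.

Our last result concerns densities (proof in Appendix B.4).

**Corollary 3.** *Let $\Theta$ be a closed convex set of potentials with a polynomial-time Euclidean projection. Suppose every $q\in\Theta$ satisfies $\|q\|\le R$, has integrable $e^q$, and has $\mathbb E_{p_q}X^{2\gamma}\le R^2$ for $|\gamma|\le m$. Let $P_0=\sum_i\pi_ip_{q_i}$ with $q_i\in\Theta$.*

1. *If $P=P_0$ satisfies Assumption 1 with $\chi\equiv1$, we can find a $k$-mixture from $\Theta$ within total variation $\varepsilon$ of $P_0$ in time $(dR/\varepsilon)^C\log(1/\delta)$, with probability $1-\delta$.*
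2. *Let $P=P_0(\cdot\mid S)$ satisfy Assumption 1 with a window supported in $S$, and suppose $\mathbb E_{p_{q_i}}\chi\ge\alpha$ for every $i$. Given a sampler for $p_q$, $q\in\Theta$, the same conclusion holds in time $(dR/\alpha\varepsilon)^C\log(1/\delta)$.*

## 4 Recovering the Components

Set

$$t_0=t(0),\qquad t_1=t_0+m^2,\qquad t_2=t(mt_1),\qquad N=t_1+t_2.$$

Write $h_\beta(q)=e^{-q}\partial^\beta e^q$, and let

$$z(q)=\big(h_\beta(q)(0)\big)_{|\beta|\le m}$$

be the vector of derivatives of $e^q$ at the origin. This vector determines $q$. Indeed, given $z$, put $g=\sum_{1\le|\beta|\le m}z_\beta x^\beta/\beta!$. Let $Q(z)$ be the part of degree at most $m$ of $\sum_{j=1}^m(-1)^{j-1}g^j/j$. Then $Q(z(q))=q$.

For $T\in\mathcal W_{t_2}$, define the linear maps

$$AT=\big(Y(T\partial^\beta)\big)_{|\beta|\le m},\qquad GT=\big(Y(Tx^\gamma\partial^\beta)\big)_{\gamma\ne0,\ |\gamma|+|\beta|\le t_1}.$$

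Let $T$ isolate component $i$ with $\lambda(b)=b(0)$. It acts like a truncation that keeps only that component, and only at the origin. Hence $GT=0$ and $AT=w_iz(q_i)$.

Conversely, we will show that *every* $T$ with $GT=0$ has $AT$ in the span of $z(q_1),\dots,z(q_k)$. Thus this span equals $A(\ker G)$ when the weights are positive. Algorithm 1 computes a regularized version of it.

Below, $\widehat Y$ is a linear estimate of $Y$, and $\widehat A,\widehat G$ are the resulting matrices in the monomial bases. The constants $\kappa\ge3$ and $C_0,C_1,C_2$ depend only on $k,m$ and are fixed in Appendix B. Put $\ell=2k^2$.

**Algorithm 1: `Candidates`$(\widehat Y,\zeta)$**

1. Start a list with the zero potential.
2. For each $j=1,\dots,\ell$:
   - Set $\tau=(\zeta/\Lambda)^{\kappa^j}$ and $\Xi=\widehat A\,(I+\tau^{-2}\widehat G^{\mathsf T}\widehat G)^{-1/2}$.
   - Let $U$ be the span of the top $k$ left singular vectors of $\Xi$, or the whole space if its dimension is smaller.
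   - Take a Euclidean $\tfrac12\zeta\Lambda^{-C_2}$-net of the ball of radius $\Lambda^{C_1}$ in $U$. For each net point $z$, add $Q(z)$ to the list if $\|Q(z)\|\le2R$.
3. Return the list.

**Proposition 4.** *Let $\zeta\in(0,1/2)$, and suppose $|\widehat Y(L)-Y(L)|\le(\zeta/\Lambda)^{\kappa^\ell}\|L\|$ on $\mathcal W_N$. Algorithm 1 runs in time $(\Lambda/\zeta)^C$. For every $i$ with $w_i\ge\zeta$, its list contains a potential within distance $\zeta$ of $q_i$.*

**Remark 1.** The loop over $\tau$ handles nearly coincident components. At one of these scales, every two potentials are either close enough to merge or far enough apart to isolate.

## 5 Recovering the Weights

We must now choose $k$ candidates and their weights without computing their moments. We treat those moments as unknowns.

For potentials $\widehat q_1,\dots,\widehat q_k$, consider the following linear program in functionals $\widehat y_j$ on $\mathcal P_{mN}$:

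$$
\begin{gathered}
\widehat w_j:=\widehat y_j(1)\ge0,\qquad \sum_j\widehat w_j\le1,\qquad |\widehat y_j(x^\gamma)|\le R\quad(|\gamma|\le mN),\\
\Big|\widehat Y(L)-\sum_j\widehat y_j(L^{\widehat q_j}1)\Big|\le\eta\quad\text{for every monomial } L\in\mathcal W_N.
\end{gathered}\tag{2}
$$

**Algorithm 2: `Mix-Learn`$(\varepsilon,\delta)$**

1. Set $\eta=(\varepsilon/(4k\Lambda))^{\kappa^\ell}$ and $\zeta=(\eta/\Lambda^{C_0})^2$.
2. Estimate $Y(L)$ for every monomial $L\in\mathcal W_N$ to accuracy $(\zeta/\Lambda)^{\kappa^\ell}$, using median of means. Extend linearly to obtain $\widehat Y$.
3. Run `Candidates`$(\widehat Y,\zeta)$.
4. Solve (2) for each $k$-tuple from the list, allowing repetitions. Return $\sum_j\widehat w_j\delta_{\widehat q_j}$ for any feasible solution.

**Proposition 5.** *Suppose $|\widehat Y(L)-Y(L)|\le\frac\eta2\|L\|$ on $\mathcal W_N$.*

1. *For any potentials of norm at most $2R$, every feasible solution of (2) satisfies $\operatorname{dist}(\mu,\widehat\mu)\le\varepsilon$.*
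2. *If the list has the property in Proposition 4, then (2) is feasible for some tuple from it.*

**Remark 2.** The $\widehat y_j$ need not be moments of any distribution. The constraints force them to give the correct values to the proxy labels of Theorem 2, and this fixes the weights.

## 6 Conclusion and Future Work

For a fixed number of components, polynomial learnability extends from Gaussian mixtures to mixtures of polynomial exponential families of any fixed degree. Three questions remain. Can the exponent be made polynomial in $k$ and $m$? Can a constant fraction of corrupted samples be tolerated with dimension-free error? Is there an analogue for discrete families, where finite differences of $e^q$ are no longer polynomial multiples of $e^q$?

## A Appendix for Isolation

### A.1 Proof of Theorem 2

Relabel so that $a=1$. We first cancel the other components and then repair the effect on the first.

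**Cancellation.** For $j\ge2$, the polynomial $v_1-v_j$ has no constant term. Therefore

$$\sum_l\|\partial_l(v_1-v_j)\|\ge\|v_1-v_j\|\ge s.$$

Choose $l_j$ with $\|\partial_{l_j}(v_1-v_j)\|\ge s/d$. Set $D_1=D$, and for $j\ge2$ define

$$K_j=(\partial_{l_j}-\partial_{l_j}v_j)^{D_{j-1}+1},\qquad D_j=D_{j-1}+m(D_{j-1}+1).$$

For every $i$,

$$K_j^{v_i}=\big(\partial_{l_j}+\partial_{l_j}(v_i-v_j)\big)^{D_{j-1}+1}$$

maps $\mathcal P_{D_{j-1}}$ into $\mathcal P_{D_j}$. When $i=j$, it vanishes on $\mathcal P_{D_{j-1}}$.

Let $K=K_r\cdots K_2$, with $K=1$ if $r=1$. Then $K^{v_j}$ vanishes on $\mathcal P_D$ for every $j\ge2$, and $\|K\|\le\Lambda^C$ by Lemma 6. Applying Lemma 7 to each first-order factor gives

$$\|K^{v_1}b\|\ge(s/\Lambda)^C\|b\|\qquad(b\in\mathcal P_D).$$

**Repair.** By this inequality, $K^{v_1}b\mapsto\lambda(b)$ is a well-defined functional of norm at most $(\Lambda/s)^C$. Extend it by Hahn–Banach to a functional $\lambda'$ on $\mathcal P_{D_r}$ with the same bound.

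For $f\in\mathcal P_{D_r}$, expand $\partial^\beta f$ about $x$ and evaluate at $0$. This shows that the coefficient of $x^\beta$ in $f$ equals the constant polynomial

$$\sum_{|\gamma|\le D_r}\frac{(-x)^\gamma\,\partial^{\beta+\gamma}f(x)}{\beta!\,\gamma!}.$$

Hence the operator

$$\Phi=\sum_{|\beta|,|\gamma|\le D_r}\frac{\lambda'(x^\beta)}{\beta!\,\gamma!}\,(-x)^\gamma\partial^{\beta+\gamma}\in\mathcal W_{3D_r}$$

satisfies $\Phi f=\lambda'(f)$ on $\mathcal P_{D_r}$, and $\|\Phi\|\le(\Lambda/s)^C$.

Put $E=\Phi^{-v_1}K$. For $b\in\mathcal P_D$ and $j\ge2$,

$$E^{v_1}b=\Phi K^{v_1}b=\lambda(b),\qquad E^{v_j}b=\Phi^{v_j-v_1}K^{v_j}b=0.$$

All degrees are bounded in terms of $k,m,D$. The bound on $\|E\|$ follows from Lemma 6. ∎

### A.2 Auxiliary Lemmas

**Lemma 6.** *Let $L,L'\in\mathcal W_t$ and $f\in\mathcal P_t$, and let $q,q'\in\mathcal P_m$ have norm at most $4R$. Then $LL'\in\mathcal W_{2t}$, and*

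$$
\begin{aligned}
\|LL'\|&\le\Lambda^C\|L\|\|L'\|, & \|Lf\|&\le\Lambda^C\|L\|\|f\|,\\
\|L^q\|&\le\Lambda^C\|L\|, & \|L^q-L^{q'}\|&\le\Lambda^C\|L\|\|q-q'\|.
\end{aligned}
$$

*The $\ell_1$, $\ell_2$ and $\ell_\infty$ coefficient norms on $\mathcal P_t$ and $\mathcal W_t$ agree up to a factor $\Lambda^C$.*

*Proof.* It suffices to consider monomials. The first two bounds are the Leibniz rule. The third follows from $(x^\gamma\partial^\beta)^q=x^\gamma\prod_l(\partial_l+\partial_lq)^{\beta_l}$. For the fourth, replace $q$ by $q'$ in this product one factor at a time. Both spaces have dimension at most $(2d+1)^t$, which gives the last claim. ∎

**Lemma 7.** *If $u\in\mathcal P_m$ has $\|u\|\ge s$, where $s\in(0,1]$, then for every $b\in\mathcal P_D$ and every $l$,*

$$\|\partial_lb+ub\|\ge(s/\Lambda)^C\|b\|.$$

*Proof.* The idea is that multiplication dominates differentiation on a large cube. For $\rho\ge1$, let $|f|_\rho$ be the maximum of $|f|$ on $[-\rho,\rho]^d$. For $f\in\mathcal P_t$, Markov's inequality for polynomials gives $|\partial_lf|_\rho\le t^2|f|_\rho/\rho$. Iterating it bounds each coefficient of $f$, so

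$$\Lambda^{-C}\|f\|\le|f|_1\le|f|_\rho\le\rho^t\|f\|.$$

There is also a constant $c=c(m,D)>0$ with $|ub|_\rho\ge c|u|_\rho|b|_\rho$. To see this, restrict to a segment joining a maximizer of $|u|$ to a maximizer of $|b|$. The claim becomes the same inequality for univariate polynomials of bounded degree on $[0,1]$, which holds by compactness.

Thus, for some $\sigma=s\Lambda^{-C}\le1$, we have $|ub|_\rho\ge\sigma|b|_\rho$ for every $\rho\ge1$. Take $\rho=(2D^2+1)/\sigma$. Then

$$\rho^{D+m}\|\partial_lb+ub\|\ge|\partial_lb+ub|_\rho\ge(\sigma-D^2/\rho)|b|_\rho\ge\tfrac\sigma2\Lambda^{-C}\|b\|.\qquad∎$$

## B Appendix for the Learning Algorithm

We use two further lemmas, Lemmas 8 and 9, which are proved in Section B.5. Every scale $s$ below satisfies $s\le1/\Lambda\le1/2$. Factors $(\Lambda/s)^C$ and constants can therefore be absorbed into $s^{-C}$. None of these exponents depends on $\kappa$.

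### B.1 Proof of Proposition 4

Apply Lemma 9 to $q_1,\dots,q_k$ with $\sigma=\zeta/\Lambda$. We obtain $s\le\zeta/\Lambda$ and $\tau=s^\kappa$, where $\tau$ is one of the values tried by the algorithm. The potentials split into at most $k$ classes of diameter at most $\tau$ and mutual distance at least $s$.

Choose a representative $v_a$ of each class, and let $W_a$ be the total weight of the class. Let $V$ be the span of the vectors $z(v_a)$.

**Step 1: each class has a selection rule.** Let $T_a\in\mathcal W_{t_2}$ be given by Theorem 2 for the representatives, with $D=mt_1$ and $\lambda(b)=b(0)$. Then $\|T_a\|\le s^{-C}$.

Fix $|\gamma|+|\beta|\le t_1$. The polynomial $b_i=x^\gamma h_\beta(q_i)$ has degree at most $mt_1$ and norm at most $\Lambda^C$. By (1),

$$Y(T_ax^\gamma\partial^\beta)=\sum_iy_i(T_a^{q_i}b_i).$$

If $q_i$ lies in class $a'$, Lemma 6 shows that $T_a^{q_i}b_i$ is within $s^{-C}\tau$ of

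$$T_a^{v_{a'}}b_i=\mathbf 1\{a'=a\}\,b_i(0).$$

If $\gamma\ne0$, then $b_i(0)=0$. If $\gamma=0$, then $b_i(0)=h_\beta(q_i)(0)$, which is within $\Lambda^C\tau$ of $h_\beta(v_{a'})(0)$. Using the bound on $y_i$ from Lemma 8, we obtain

$$\|GT_a\|\le s^{-C}\tau,\qquad\|AT_a-W_az(v_a)\|\le s^{-C}\tau.$$

**Step 2: all approximate solutions map close to $V$.** Let $E_a\in\mathcal W_{t_0}$ be given by Theorem 2 with $D=0$ and $\lambda(1)=1$. For $|\beta|\le m$, define

$$L_\beta=\partial^\beta-\sum_ah_\beta(v_a)E_a\in\mathcal W_{t_1}.$$

Then $\|L_\beta\|\le s^{-C}$, and $L_\beta^{v_a}1=0$ for every $a$. Hence $\|L_\beta^{q_i}1\|\le s^{-C}\tau$ for every $i$. By (1), every $T\in\mathcal W_{t_2}$ satisfies

$$|Y(TL_\beta)|=\Big|\sum_iy_i(T^{q_i}L_\beta^{q_i}1)\Big|\le s^{-C}\tau\|T\|.$$

Let $E_a^0$ consist of the terms of $E_a$ with $\gamma=0$. The terms of $L_\beta$ with $\gamma=0$ add up to $\partial^\beta-\sum_az_\beta(v_a)E_a^0$. The other terms contribute at most $s^{-C}\|GT\|$ to $|Y(TL_\beta)|$. Therefore

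$$\Big|(AT)_\beta-\sum_aY(TE_a^0)\,z_\beta(v_a)\Big|\le s^{-C}\big(\|GT\|+\tau\|T\|\big).$$

The scalars $Y(TE_a^0)$ do not depend on $\beta$. This inequality thus bounds the distance from $AT$ to $V$.

**Step 3: the singular vectors.** The estimation error is at most $\tau\|L\|$, so replacing $A,G$ by $\widehat A,\widehat G$ changes them by at most $\Lambda^C\tau$ in operator norm. Write $d_2$ for Euclidean distance. For a suitable $M=s^{-C}$, Steps 1 and 2 give

$$\|T_a\|_2\le M,\qquad\|\widehat GT_a\|_2\le M\tau,\qquad\|\widehat AT_a-W_az(v_a)\|_2\le M\tau,\tag{3}$$

$$d_2(\widehat AT,V)\le M\big(\|\widehat GT\|_2+\tau\|T\|_2\big)\quad\text{for all }T.\tag{4}$$

Substitute $T=(I+\tau^{-2}\widehat G^{\mathsf T}\widehat G)^{-1/2}\xi$. Then

$$\widehat AT=\Xi\xi,\qquad\|\xi\|_2^2=\|T\|_2^2+\tau^{-2}\|\widehat GT\|_2^2.$$

By (4), $d_2(\Xi\xi,V)\le2M\tau\|\xi\|_2$. Since $\dim V\le k$, the $(k+1)$-st singular value of $\Xi$ is at most $2M\tau$. Consequently $d_2(\Xi\xi,U)\le2M\tau\|\xi\|_2$ for every $\xi$.

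By (3), the vector $\xi$ corresponding to $T_a$ has norm at most $\sqrt2M$. It follows that

$$d_2(W_az(v_a),U)\le4M^2\tau.$$

If $q_i$ lies in class $a$ and $w_i\ge\zeta$, then $W_a\ge s$. Hence, for some $C_3=C_3(k,m)$,

$$d_2(z(q_i),U)\le4M^2\tau/s+\Lambda^C\tau\le s^{-C_3}\tau.$$

**Step 4: the net.** Choose $C_1$ so that $\|z(q)\|_2\le\Lambda^{C_1}$ whenever $\|q\|\le R$. The map $Q$ is a polynomial of degree at most $m$. We can therefore choose $C_2$ so that $Q$ is $\Lambda^{C_2}$-Lipschitz, from $\|\cdot\|_2$ to $\|\cdot\|$, on the ball of radius $\Lambda^{C_1}$.

Take $\kappa\ge C_2+C_3+2$. Then $s^{-C_3}\tau\le\frac12\zeta\Lambda^{-C_2}$. The projection of $z(q_i)$ onto $U$ lies in the ball, so some net point $z$ is within $\zeta\Lambda^{-C_2}$ of $z(q_i)$. Thus $\|Q(z)-q_i\|\le\zeta$ and $\|Q(z)\|\le2R$.

Each net has dimension at most $k$ and size at most $(\Lambda/\zeta)^C$. All matrices have size at most $\Lambda^C$. This gives the running time. ∎

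### B.2 Proof of Proposition 5

**Part 1.** Apply Lemma 9 to the $2k$ potentials $q_1,\dots,q_k,\widehat q_1,\dots,\widehat q_k$, with $\sigma=\varepsilon/(4k\Lambda)$. We obtain $s\le\sigma$ and $\tau=s^\kappa\ge\eta$, together with classes and representatives $v_a$. Let $W_a$ and $\widehat W_a$ be the masses that $\mu$ and $\widehat\mu$ give to class $a$.

Take $E_a$ from Theorem 2 with $D=0$ and $\lambda(1)=1$. For $q$ in class $a'$,

$$\|E_a^q1-\mathbf 1\{a'=a\}\|\le s^{-C}\tau.$$

Both $y_i$ and $\widehat y_j$ have norm at most $R$ on $\mathcal P_{mN}$. Hence

$$|Y(E_a)-W_a|\le s^{-C}\tau,\qquad\Big|\sum_j\widehat y_j(E_a^{\widehat q_j}1)-\widehat W_a\Big|\le s^{-C}\tau.$$

By (2) and the accuracy of $\widehat Y$, the quantities $Y(E_a)$ and $\sum_j\widehat y_j(E_a^{\widehat q_j}1)$ differ by at most $2\eta\|E_a\|\le s^{-C}\tau$. Thus $|W_a-\widehat W_a|\le s^{-C_4}\tau$ for some $C_4=C_4(k,m)$.

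Fix $\kappa\ge\max\{3,\,C_2+C_3+2,\,C_4+1\}$, so that $|W_a-\widehat W_a|\le s$. Both measures have mass at most one. Moving every atom to its representative gives

$$\operatorname{dist}(\mu,\widehat\mu)\le2\tau+2ks\le4ks\le\varepsilon.$$

**Part 2.** If $w_i\ge\zeta$, choose $\widehat q_i$ in the list within $\zeta$ of $q_i$, and set $\widehat y_i=y_i$. Otherwise set $\widehat q_i=0$ and $\widehat y_i=0$. The constraints in the first line of (2) hold by Lemma 8.

Consider a monomial $L\in\mathcal W_N$. An index of the first kind changes the sum in (1) by at most $\Lambda^C\zeta$, by Lemma 6. An index of the second kind changes it by at most $\Lambda^C\sqrt\zeta$, by Lemma 8. For sufficiently large $C_0$, the total change is at most $\eta/2$. Adding the estimation error proves feasibility. ∎

### B.3 Proof of Theorem 1

For a monomial $L\in\mathcal W_N$, the Leibniz rule and Assumption 1 give $\mathbb E_P(L^*\chi)^2\le CR^2$. The accuracy required in Step 2 is at least $(\varepsilon/\Lambda)^C$. Median of means therefore achieves it for all monomials, with probability $1-\delta$, using $(\Lambda/\varepsilon)^C\log(1/\delta)$ samples.

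This accuracy is also at most $\eta/2$, so Propositions 4 and 5 apply. There are $(\Lambda/\varepsilon)^C$ tuples, and each linear program has size at most $\Lambda^C$. The estimates and candidates can be rounded to inverse-polynomial accuracy, at the cost of adjusting constants. The programs then have polynomial bit length. This proves the first claim.

For the second claim, suppose $\operatorname{dist}(\mu,\widehat\mu)\le\varepsilon^2$. The test function $(\varepsilon-\|q-q_i\|)_+$ has $\mu$-integral at least $3\varepsilon^2$. Hence $\widehat\mu$ has an atom within $\varepsilon$ of each $q_i$. These $k$ balls are disjoint, so each contains exactly one of the $k$ atoms. Testing with $\min\{\varepsilon,(2\varepsilon-\|q-q_i\|)_+\}$ now gives $\varepsilon|w_i-\widehat w_i|\le\varepsilon^2$. ∎

### B.4 Proof of Corollary 3

We first compare two members of the family. Let $q,q'\in\Theta$, let $u=q-q'$, and put $H^2=\int(\sqrt{p_q}-\sqrt{p_{q'}})^2$. Then

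$$H^2\le\mathrm{KL}(p_q\|p_{q'})+\mathrm{KL}(p_{q'}\|p_q)=\int u\,(p_q-p_{q'})\le2HR\|u\|.$$

The last step uses Cauchy–Schwarz and the moment bound. Thus $d_{\mathrm{TV}}(p_q,p_{q'})\le H\le2R\|q-q'\|$.

Part 1 is the case $\chi\equiv1$, $S=\mathbb R^d$, $\alpha=1$ of Part 2, and needs no sampler. Let $\Pi$ be the projection onto $\Theta$, which is $\Lambda^C$-Lipschitz in $\|\cdot\|$. Put $a(q)=\mathbb E_{p_q}\chi$. The weights of $P$ are $w_i=\pi_ia(q_i)/P_0(S)$.

For a measurable set $B$, define

$$F_B(q)=\frac{p_{\Pi q}(B)}{\max\{a(\Pi q),\alpha\}}.$$

This function is bounded by $1/\alpha$ and is $\Lambda^C/\alpha^2$-Lipschitz. Moreover, $\int F_B\,d\mu=P_0(B)/P_0(S)$.

Run Theorem 1 with accuracy $\varepsilon'$. Estimate each $a(\Pi\widehat q_j)$ by $\widehat a_j$ to accuracy $\varepsilon'$, using the sampler. Each stage is given failure probability $\delta/2$. Form the measure

$$\nu=\sum_j\frac{\widehat w_j}{\max\{\widehat a_j,\alpha\}}\,p_{\Pi\widehat q_j}.$$

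For every $B$,

$$\big|\nu(B)-P_0(B)/P_0(S)\big|\le\theta:=\Lambda^C\varepsilon'/\alpha^2.$$

Since $1/P_0(S)\ge1$, normalizing $\nu$ gives total variation error at most $2\theta/(1-\theta)$. Choose $\varepsilon'$ so that $\theta=\varepsilon/4$. ∎

### B.5 Auxiliary Lemmas

**Lemma 8.** *Under Assumption 1, identity (1) holds for $L\in\mathcal W_N$. Also $\sum_iw_i\le1$, and for $f\in\mathcal P_{mN}$,*

$$|y_i(f)|\le\min\{R,\sqrt{Rw_i}\}\,\|f\|.$$

*Proof.* On the support of $\chi$ we have $c_ie^{q_i}\le p$. Hence

$$c_i\int|x^\gamma\partial^\beta\chi|\,e^{q_i}\le R\qquad(|\gamma|+|\beta|\le2mN).$$

This gives $|y_i(x^\gamma)|\le R$. Cauchy–Schwarz gives $y_i(x^\gamma)^2\le y_i(1)\,y_i(x^{2\gamma})\le Rw_i$ for $|\gamma|\le mN$. Also $\sum_iw_i=\mathbb E_P\chi\le1$.

For (1), take $L=x^\gamma\partial^\beta$. Since $L^*\chi$ is supported in the support of $\chi$,

$$Y(L)=\sum_ic_i(-1)^{|\beta|}\int\partial^\beta(x^\gamma\chi)\,e^{q_i}.$$

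Move the derivatives onto $e^{q_i}$ one at a time. Every function that occurs is a linear combination of terms $c_ix^{\gamma'}(\partial^{\beta'}\chi)e^{q_i}$ with $|\gamma'|+|\beta'|\le mN$, and so is integrable. If a smooth function $F$ and its derivative $\partial_lF$ are integrable, then $\int\partial_lF=0$ by Fubini's theorem. There are therefore no boundary terms, and the result is $\sum_iy_i(x^\gamma h_\beta(q_i))$. ∎

**L9 (Lemma 9).** *Let $\sigma\in(0,1/2]$ and $\kappa\ge3$. For any collection of at most $2k$ potentials, there is $j\in\{0,\dots,\ell-1\}$ with the following property. With $s=\sigma^{\kappa^j}$ and $\tau=s^\kappa$, the potentials split into classes of diameter at most $\tau$ and mutual distance at least $s$.*

*Proof.* There are fewer than $\ell=2k^2$ pairwise distances, so one of the disjoint intervals $(\sigma^{\kappa^{j+1}},\sigma^{\kappa^j})$ contains none of them. Every distance is then at most $\tau$ or at least $s$. Since $2\tau<s$, being within distance $\tau$ is an equivalence relation. ∎

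## C Discussion on the Boundedness Assumption

In each case below, Assumption 1 holds with $R$ polynomial in $d$ and the stated parameters, for fixed $k$ and $m$.

**Log-concave components.** Suppose $\|q_i\|\le R_0$ and each $p_{q_i}$ is log-concave with $\mathbb EX_l^2\le R_0^2$. Borell's lemma gives $\mathbb E|X_l|^j\le(c_0jR_0)^j$ for an absolute constant $c_0$. Hölder's inequality then bounds all the required mixed moments.

**Confined components.** Let $m\ge4$ be even and let $q=-\sum_lx_l^m+f$, where $\deg f<m$ and $\|f\|\le R_0$. This is the type of family studied in [PRS+23], and its members can be multimodal. The leading term gives

$$x\cdot\nabla q(x)\le A_0-\|x\|_2^2$$

with $A_0$ polynomial in $d$ and $R_0$. Integrating the divergence of $x\|x\|_2^{2j}e^q$ yields

$$\mathbb E\|X\|_2^{2j+2}\le(A_0+d+2j)\,\mathbb E\|X\|_2^{2j},$$

which bounds the moments by induction. This family is convex and has an efficient projection, so Corollary 3(1) applies.

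**Truncated data.** Let $\varphi:\mathbb R\to[0,1]$ be a fixed smooth function that is $0$ below $1/2$ and $1$ above $1$. Suppose the data are restricted to

$$S=\{g_1>0,\dots,g_n>0\},$$

where the known polynomials $g_j$ have degree at most $m$ and norm at most one. For a margin $\vartheta\in(0,1]$, take $\chi=\prod_j\varphi(g_j/\vartheta)$.

A derivative of $\chi$ of bounded order is at most $(n/\vartheta)^C$ times a polynomial in $\|x\|_2$ with degree and coefficients bounded in terms of $k,m$. Suppose each component gives mass at least $\alpha$ to $\{\min_jg_j\ge\vartheta\}$. Then $\mathbb E_{p_{q_i}}\chi\ge\alpha$, and conditioning on $S$ increases absolute moments by a factor of at most $1/\alpha$. For either family above, Assumption 1 therefore holds with $R$ polynomial in $d,R_0,n,1/\vartheta$ and $1/\alpha$.
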